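# Tight Worst-Case Bounds on Reader Stops for Near-Minimal Charging Delay in the Friis Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile RFID reader charges a planar sensor network by pausing at several locations, and a node at distance $d$ harvests power $\alpha/(d+\beta)^2$. A schedule of minimum total charging time can have as many stops as there are nodes, so stops are merged at the price of a factor $1+\theta$ in delay. We determine how many stops must remain. Consider networks with at most $N$ nodes whose optimal delay is at most $T$ times that of a single node. For $T$ above an absolute constant and $0<\theta\le1$, the worst-case number of stops is
$$\Theta\big(\min\{N,\ T/\theta,\ T(\log T)^{1/3}\theta^{-2/3}\}\big).$$
For large, densely deployed square fields and small $\theta$, we also determine the order of the number of stops and of the travel distance. The upper bounds come from a merging design that preserves cubic moments. The lower bounds rest on a structure theorem: if every point of a large square must be charged, every optimal schedule sweeps most of the square with nearly constant density and delivers exactly the threshold energy there.

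## I. INTRODUCTION

A battery-free sensor node works only after it has harvested a threshold amount of energy. Fu, Cheng, Gu, Chen and He [1], [2] asked how one mobile reader should divide its time among locations to bring all nodes to this threshold as quickly as possible. They solved the problem by linear programming and observed that the solution is impractical: in one example, 200 nodes led to 159 stops. They therefore merged stops by $k$-means clustering, allowing the delay to grow by a factor $1+\theta$. In that example, $\theta=0.1$ left 16 stops.

This procedure controls the delay, but it gives no bound on the number of stops. We ask what the true tradeoff is: *how many stops, and how much travel, are needed to come within a factor $1+\theta$ of the minimum charging delay?*

Let $T$ be the optimal delay, in units of the time needed to charge one node at distance zero. Apart from the bound $N$, the best general bound that we can derive from published work is $O((T/\theta)\sqrt{\log(2T/\theta)})$ stops, using kernel coresets [4], [5]. Lower bounds for coresets do not carry over. A competing schedule need not approximate the optimal one, since it may stop anywhere and may overcharge nodes.

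We prove the following results in the model of [1].

- We give a merging design that leaves $O(\min\{N,\ T/\theta,\ T(\log 2T)^{1/3}\theta^{-2/3}\})$ stops, for every network and every $0<\theta\le1$ (Theorem 1).
- We show that, for $T$ above an absolute constant, this is the worst-case order in all three parameters, including the logarithm (Theorem 4).
- We consider a square of large integer side $L$, in units of $\beta$, in which every point is within distance $\theta$ of a node. For $\theta\le c/\log L$, the reader needs $\Theta(L^2(\theta\log L)^{-2/3})$ stops and a path of length $\Theta(L^2(\theta\log L)^{-1/3})$. The path bound holds even if it charges while moving (Theorem 3).
- We show that an optimal schedule for a whole square of side $L\to\infty$ has no stops, and overcharges no point, on a $1-o(1)$ fraction of the square (Theorem 2).

Section II fixes the model, and Section III presents the merging design. Section IV evaluates it against all possible designs. Sections V and VI discuss earlier work and conclude. The Appendix proves the structure theorem and its supporting lemmas.

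## II. PRELIMINARIES

### A. Energy Charging Model

As in [1], [3], the received power at distance $d$ is $\alpha/(d+\beta)^2$. Energy accumulates additively, and every node needs energy $\delta$. We measure length in units of $\beta$ and time in units of $\delta\beta^2/\alpha$. The threshold becomes 1 and the power becomes
$$f(x)=(1+|x|)^{-2},\qquad x\in\mathbb R^2 .$$
This function is 2-Lipschitz, and
$$f(x+z)\ge f(x)/(1+|z|)^2. \tag{1}$$

A *schedule* is a finite positive measure $\nu$ of compact support. Its mass $|\nu|$ is its *delay*; as in [1], travel time is not counted. It delivers energy $U^\nu=f*\nu$. A schedule *with $k$ stops* consists of $k$ atoms. We write $U^g=f*g$ for functions too, and often use the symmetry $\int U^\nu d\sigma=\int U^\sigma d\nu$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Dependence on a parameter is shown by a subscript. For $\ell$ an integer power of two, an *$\ell$-cell* is a half-open square of the grid $\ell\mathbb Z^2$. A *cubic* is a polynomial of total degree at most 3.

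### B. Local Approximation of Charging Power

For an $\ell$-cell $S$, put $\omega_S(y)=(1+\operatorname{dist}(y,S)/\ell)^{-3}$. Summing over all $\ell$-cells gives $\sum_S\omega_S(y)\le C$.

**Lemma 1:** For every $\ell$-cell $S$ and point $y$, there is a cubic $p$ such that $r=f(\cdot-y)-p$ satisfies
$$\|r\|_{L^\infty(S)}+\ell\|\nabla r\|_{L^\infty(S)}\le C\ell\,\omega_S(y).$$
If $\operatorname{dist}(y,S)\ge\ell\ge1$, then also $\|r\|_{L^\infty(S)}\le C\ell^{-2}\omega_S(y)$.

*Proof:* If $\operatorname{dist}(y,S)<\ell$, take a constant and use the Lipschitz bound. Otherwise take the Taylor polynomial at the center of $S$ and use $|D^4f(x)|\le C|x|^{-3}(1+|x|)^{-3}$. ∎

Integrating in $y$, we obtain for every schedule $\nu$ a cubic $p$ with
$$U^\nu=p+r,\qquad \|r\|_{L^\infty(S)}+\ell\|\nabla r\|_{L^\infty(S)}\le C\ell M_S,\qquad M_S=\int\omega_S\,d\nu. \tag{2}$$
Moreover, $\sum_SM_S\le C|\nu|$.

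## III. MAIN DESIGN

### A. Problem Formulation

A *network* is a nonempty finite set of nodes. For any nonempty compact $W\subset\mathbb R^2$, a schedule is *feasible* if $U^\nu\ge1$ on $W$. The minimum charging delay is
$$T(W)=\min\{|\nu| : U^\nu\ge1\text{ on }W\}\ge1 .$$
A feasible schedule is *$\theta$-optimal* if $|\nu|\le(1+\theta)T(W)$. Let $K(W,\theta)$ be the least number of stops in a $\theta$-optimal schedule.

Projection onto the convex hull of $W$ moves every outside point strictly closer to all of $W$. Apply the minimax theorem to the continuous payoff $f(x-w)$ on $\operatorname{conv}W\times W$. It gives an optimal schedule and a *dual measure* $\sigma\ge0$ on $W$, with
$$|\sigma|=T(W),\qquad U^\sigma\le1\ \text{ on }\mathbb R^2 .$$
Consequently, every schedule $\nu$ satisfies
$$\int(U^\nu-1)\,d\sigma=\int U^\sigma d\nu-T(W)\le|\nu|-T(W). \tag{3}$$
Every optimal schedule $\mu$ is supported in $\operatorname{conv}W$, and (3) gives
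$$U^\mu=1\text{ on }\operatorname{supp}\sigma,\qquad U^\sigma=1\text{ on }\operatorname{supp}\mu. \tag{4}$$

If $W$ has $N$ nodes, the vector $(U^\mu(w)/T(W))_{w\in W}$ lies on the boundary of the convex hull of the vectors $(f(x-w))_{w\in W}$, $x\in\operatorname{conv}W$. By Carathéodory's theorem, some optimal schedule has at most $N$ stops.

### B. The Area Occupied by Optimal Stops

In [1], stops are confined to the smallest disk enclosing the nodes. We need a region whose area is controlled by the delay.

**Lemma 2:** Let $\mu$ be optimal for $W$, and let $T=T(W)$. Every point of $\operatorname{supp}\mu$ is within distance $1/2$ of $W$. The number $A$ of unit cells meeting $\operatorname{supp}\mu$ is at most $CT\log(2T)$.

*Proof:* At radius $r$, we have $\Delta f=(4r-2)/(r(1+r)^4)$. Hence $\Delta U^\sigma>0$ at every point farther than $1/2$ from $W$. Such a point cannot maximize $U^\sigma$, so (4) gives the first claim.

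Let $Y$ be the union of the $A$ cells. Every point of $Y$ is within distance 2 of $W$, so $U^\mu\ge1/9$ on $Y$ by (1). Among sets of area $A$, a centered disk maximizes the integral of $f$. Therefore
$$A/9\le\int U^{1_Y}d\mu\le CT\log(2A),$$
which gives the second claim. ∎

### C. Stop Merging by Moments

The procedure $\mathrm{Merge}(m,h)$ takes a schedule $\mu$ with finitely many stops, a duration $m>0$, and a power of two $h$.

1. Keep every stop of duration at least $m$. Call the other stops *free*.
2. Choose a power of two $\ell_0\le\min(1,h)$ such that each $\ell_0$-cell contains at most one stop. Process the levels $\ell=\ell_0,2\ell_0,\dots,h$ in order. Whenever the free stops of an $\ell$-cell have total duration at least $m$, they become a *group of level $\ell$* and cease to be free.
3. In each $h$-cell, any remaining free stops become a group of level $h$.
4. Replace each group by at most ten of its own stops, with positive durations, preserving the integral of every cubic.

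Step 4 is possible by Carathéodory's theorem for cones, since cubics form a space of dimension ten. After level $\ell$, each $\ell$-cell has free duration less than $m$. Thus every group has duration less than $4m$. Each $\ell$-cell holds at most one group of level $\ell$.

**Lemma 3:** Suppose the stops of $\mu$ meet $n_h$ cells of side $h$. The output $\nu$ has $|\nu|=|\mu|$ and at most $10(|\mu|/m+n_h)$ stops. Everywhere in the plane,
$$|U^\nu-U^\mu|\le Cmh\qquad\text{and}\qquad U^\nu\ge U^\mu-Cm .$$

*Proof:* Steps 1 and 2 produce at most $|\mu|/m$ kept stops and groups in total. Step 3 produces at most $n_h$ groups. This gives the count.

Fix a point $x$. By Lemma 1, replacing a group of level $\ell$ in a cell $S$ changes the energy at $x$ by at most $Cm\ell\,\omega_S(x)$. Level $\ell$ therefore contributes at most $Cm\ell$. Summing over $\ell\le h$ proves the first inequality.

For the second, levels $\ell\le1$ contribute at most $Cm$ in total. At a level $\ell>1$, cells at distance at least $\ell$ from $x$ contribute at most $Cm\ell^{-2}$, which also sums to $Cm$.

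At most nine groups remain at each level $\ell>1$. Let $\lambda$ be the sum of all these groups before replacement. Replacing them loses at most $U^\lambda(x)$. For $i\ge0$, those of level at most $2^i$ have total duration at most $36mi$. Those of higher level consist of stops that were free after level $2^i$, so they place duration at most $9m$ in the open disk $B(x,2^i)$. Hence
$$U^\lambda(x)\le Cm\sum_{i\ge0}(i+1)4^{-i}\le Cm.\qquad\blacksquare$$

### D. Putting the Steps Together

**Theorem 1:** Let $W$ have $N$ nodes, let $T=T(W)$, and let $0<\theta\le1$. Take an optimal schedule with at most $N$ stops, meeting $A$ unit cells. Some $\theta$-optimal schedule uses only these stops, and uses at most
$$\min\{N,\ CT/\theta,\ CA^{1/3}(T/\theta)^{2/3}\}$$
of them. In particular,
$$K(W,\theta)\le C\min\{N,\ T/\theta,\ T(\log2T)^{1/3}\theta^{-2/3}\}.$$

*Proof:* It suffices to lose at most $\theta/2$ in energy and then multiply all durations by $1+\theta$, because $(1+\theta)(1-\theta/2)\ge1$.

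First take $m=c\theta$, and take $h$ so large that $n_h\le4$. The second inequality of Lemma 3 gives a schedule with $O(T/\theta)$ stops. If $A\theta>T$, this also proves the bound involving $A$.

Otherwise, take $h\le1$ with $h^3\asymp A\theta/T$, and take $m=c\theta/h$. Now $n_h\le A/h^2$. The first inequality of Lemma 3 gives a schedule with
$$O(Th/\theta+A/h^2)=O(A^{1/3}(T/\theta)^{2/3})$$
stops. Lemma 2 yields the last claim. ∎

## IV. EVALUATION

Our evaluation is analytical. We prove lower bounds that apply to every schedule, however it is computed.

### A. Setup

Let $Q=[0,L]^2$ for a large integer $L$, and put
$$\rho=\frac1{2\pi\log L}.$$
Let $d(x)=\operatorname{dist}(x,\partial Q)$ and $Q_\kappa=\{x\in Q:d(x)>\kappa L\}$. Let $\mu$ and $\sigma$ be any optimal schedule and dual measure for $Q$. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly in the measures and in $\theta$.

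On $Q$ we have $U^{1_Q}\asymp\log L$. Thus the density $C\rho1_Q$ is feasible, while $L^2\le\int U^{1_Q}d\mu\le CT(Q)\log L$. Hence
$$T(Q)\asymp\rho L^2. \tag{5}$$

The next two lemmas are proved in the Appendix. The first recovers a schedule from the energy that it delivers. Write $\langle\xi\rangle=1+|\xi|$, and define the integrable function
$$j(x)=(2+|x|)^{-2}\log^{-2}(2+|x|).$$

**Lemma 4:** There are a real even distribution $P$, supported in the open unit disk, and a real even function $J$, both independent of $L$, with the following properties.

(a) We have $|J|\le Cj$, $|\hat P(\xi)|\le C\langle\xi\rangle^3$ and $|\nabla\hat P(\xi)|\le C\langle\xi\rangle^2$. Away from the origin, $P$ is a function bounded by $C|x|^{-5}$.

(b) Fix $0<\kappa<1/2$. Let $\nu$ be a schedule on $Q$ with $|\nu|\le2T(Q)$, and put $u_\nu=(U^\nu-1)1_Q$. Then, as distributions on $Q_\kappa$,
$$\nu=P*u_\nu+J*u_\nu+\rho+o(\rho), \tag{6}$$
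where the last term is a function that is uniformly $o(\rho)$.

If $\psi$ is a fixed smooth bump rescaled to width $h\le1$, then (a) gives
$$\|P*\psi\|_\infty\le C\int\langle\xi\rangle^3|\hat\psi|\le Ch^{-3}. \tag{7}$$

**Lemma 5:** If $\nu$ is a schedule on $Q$ with $|\nu|\le(1+\theta)T(Q)$, where $0\le\theta\le1$, then
$$\int_Q(U^\nu-U^\sigma)\le C\theta L^2+o(1)\Big(\rho L^2+\int_Q(1-U^\nu)_+\Big).$$

### B. The Optimal Baseline

Lemma 5 shows that $U^\mu$ and $U^\sigma$ are close to 1 on average. For a fixed field and $\theta\to0$, we need an exact statement. It is also proved in the Appendix.

**Theorem 2:** Let $0<\varepsilon\le1/2$, and let $L$ be sufficiently large in terms of $\varepsilon$. There is a union $G\subset Q$ of unit cells, of area at least $(1-\varepsilon)L^2$, on which
$$U^\mu=U^\sigma=1 .$$
On $G$, both $\mu$ and $\sigma$ are absolutely continuous, with densities between $(1-\varepsilon)\rho$ and $(1+\varepsilon)\rho$.

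By (3) and Theorem 2, overcharging on $G$ costs delay. We now show that a schedule with few stops must overcharge.

**Lemma 6:** There are absolute constants $L_0,c_1>0$ with the following property. For $L\ge L_0$ and $0<\theta\le c_1\rho$, there are a network $W_0\subset Q$ with at most $CL^2(\rho/\theta)^{2/3}$ nodes and a power of two $h\le1$ with $h^3\asymp\theta/\rho$. Every schedule $\nu$ on $Q$ that is feasible for $W_0$ and has $|\nu|\le(1+\theta)T(Q)$ gives positive mass to at least $L^2/(4h^2)$ cells of side $h$.

*Proof:* **The network.** Take $G$ from Theorem 2 with $\varepsilon=1/100$. Choose a power of two $s\le1$ with $s^3\asymp\theta/\rho$.

The measure $\sigma_1=\sigma-(\rho/2)1_G\,dx$ is positive. Round it to finitely many atoms in $Q$, preserving its mass and changing $U^{\sigma_1}$ by at most $\theta$. Then apply $\mathrm{Merge}(\rho s^2,s)$. By Lemma 3 and (5), the result $\sigma_2$ has $O(L^2/s^2)$ atoms, and
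$$|\sigma_2|=|\sigma_1|,\qquad \|U^{\sigma_2}-U^{\sigma_1}\|_\infty\le C\theta .$$
Set $W_0=\operatorname{supp}\sigma_2\cup(Q\cap(s/3)\mathbb Z^2)$. This network has the required size.

**The energy is nearly constant.** Let $\nu$ be as in the statement, and put $w=U^\nu-1$. Since $w\ge0$ on $\operatorname{supp}\sigma_2$,
$$\int w\,d\sigma_1=\int w\,d\sigma_2+\int(U^{\sigma_1}-U^{\sigma_2})\,d\nu\ge-C\theta T(Q).$$
By (3), $\int w\,d\sigma\le\theta T(Q)$. Subtracting and using (5) gives
$$\int_Gw\le C\theta L^2. \tag{8}$$

Let $S\subset Q$ be an $s$-cell. On the 16 grid points $x_i$ of its closure, the product Simpson $3/8$ rule has positive weights $\gamma_i$, of sum $s^2$, and is exact for cubics. A cubic vanishing at these points is zero. Equivalence of norms therefore gives an absolute constant $C_1$ with $\int_S|p|\le C_1\sum_i\gamma_i|p(x_i)|$ for all cubics $p$.

Write $w=p+r$ as in (2), and let $e=\|r\|_{L^\infty(S)}\le CsM_S$. Since $w(x_i)\ge0$,
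$$\sum_i\gamma_i|p(x_i)|\le\sum_i\gamma_ip(x_i)+2s^2e\le\int_Sw+3s^2e .$$
Thus $\int_S|w|\le C_1\int_Sw+Cs^3M_S$. As $s^3|\nu|\le C\theta L^2$, summation gives
$$\int_Y|w|\le C_1\int_Yw+C\theta L^2\qquad\text{for }Y=G\text{ and }Y=Q.$$
For $Y=G$, use (8). For $Y=Q$, use $w\le U^\nu-U^\sigma$ and Lemma 5, and absorb the term $o(1)\int_Q|w|$ into the left side. We obtain
$$\int_G|w|\le C\theta L^2,\qquad \int_Q|w|\le C\theta L^2+o(\rho L^2). \tag{9}$$

**Many cells must be visited.** Let $G'$ be the union of the unit cells in $Q_{1/100}$ that lie in $G$ together with their eight neighbors. Its area is at least $L^2/2$.

Let $h\le1$ be a power of two, and suppose that $\nu$ gives positive mass to fewer than $L^2/(4h^2)$ cells of side $h$. Then at least $L^2/(4h^2)$ such cells in $G'$ have mass zero. Place a rescaled copy of a fixed smooth bump, with values in $[0,1]$, inside each of them. Their sum $\psi$ satisfies
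$$\int\psi\,d\nu=0,\qquad\int\psi\ge cL^2,\qquad\|J*\psi\|_\infty\le C.$$

The function $P*\psi$ vanishes outside $G$ and is bounded by $Ch^{-3}$. Indeed, (7) handles the $O(1)$ bumps within distance $h$ of a given point. For $k\ge1$, there are $O(k)$ bumps at distance between $kh$ and $(k+1)h$, and each contributes $O(h^2(kh)^{-5})$.

Testing (6) against $\psi$ and using (9), we find
$$c\rho L^2\le Ch^{-3}\theta L^2+o(\rho L^2).$$
For large $L$, this forces $h^3\le C_2\theta/\rho$ with $C_2$ absolute. The least power of two with $h^3>C_2\theta/\rho$ therefore proves the lemma. It is at most 1 if $c_1$ is small. ∎

### C. Performance Comparison

Projecting a schedule onto $Q$ preserves its delay and its feasibility for nodes in $Q$. It increases neither the number of stops nor the length of a path containing the support. Also, $T(W)\le T(Q)$ for $W\subset Q$. In particular, the network in Lemma 6 satisfies
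$$K(W_0,\theta)\asymp|W_0|\asymp L^2(\theta\log L)^{-2/3}. \tag{10}$$

*1) Dense deployments:* Call $W\subset Q$ *$\theta$-dense* if every point of $Q$ is within distance $\theta$ of $W$.

**Theorem 3:** There is an absolute constant $c_0>0$ such that the following holds. Let $L\ge L_0$ be an integer, let $0<\theta\le c_0/\log L$, and let $W\subset Q$ be a $\theta$-dense network. Then
$$K(W,\theta)\asymp L^2(\theta\log L)^{-2/3}.$$
The least length of a path containing the support of a $\theta$-optimal schedule is $\asymp L^2(\theta\log L)^{-1/3}$, whether or not the schedule is required to have finitely many stops.

*Proof:* Theorem 1, with $A\le(L+1)^2$ and (5), gives the upper bound on stops. Any $k$ points of $Q$ can be visited in length $O(L\sqrt k)$ by sweeping $\lceil\sqrt k\rceil$ horizontal strips. This gives the upper bound on length.

Conversely, project a $\theta$-optimal schedule onto $Q$ and multiply it by $(1+\theta)^2$. By (1), it becomes feasible for all of $Q$. Its delay is at most $(1+7\theta)T(Q)$. By Lemma 6 with tolerance $7\theta$, its support meets at least $L^2/(4h^2)$ cells of side $h\asymp(\theta\log L)^{1/3}$. This gives the lower bound on stops. A path of length $\lambda$ meets at most $C(1+\lambda/h)$ such cells, so $\lambda\ge cL^2/h$ once $L_0$ is large. ∎

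*2) Worst-case deployments:* Let $\mathcal K(N,T,\theta)$ be the maximum of $K(W,\theta)$ over networks with at most $N$ nodes and $T(W)\le T$.

**Theorem 4:** There is an absolute constant $T_1$ such that, for all $N\ge1$, $T\ge T_1$ and $0<\theta\le1$,
$$\mathcal K(N,T,\theta)\asymp\min\{N,\ T/\theta,\ T(\log T)^{1/3}\theta^{-2/3}\}.$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, put
$$\Psi(\theta)=T\theta^{-2/3}\min\{\log T,1/\theta\}^{1/3},$$
which is the smaller of the last two terms.

First let $\theta\le\theta_0$, where $\theta_0$ is a small absolute constant, and ignore the limit on nodes. By (5), fix $C_3$ with $T(Q)\le C_3L^2/\log L$. Let $L$ be the largest integer satisfying
$$C_3L^2/\log L\le T,\qquad 6\theta\le c_1/(2\pi\log L).$$
For suitable $T_1$ and $\theta_0$, we have $L\ge L_0$ and $\log L\asymp\min\{\log T,1/\theta\}$.

Take $W_0$ from Lemma 6 with tolerance $6\theta$, and write $T_0=T(W_0)$. Let $W$ consist of
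$$q=\lfloor T\log L/(C_3L^2)\rfloor\ge1$$
widely separated translates of $W_0$. Then $T(W)\le qT_0\le T$. By (10), $|W|\le C_4\Psi(\theta)$ for an absolute constant $C_4$.

Take a $\theta$-optimal schedule for $W$, and assign each stop to its nearest copy. This splits the schedule into $\nu_1,\dots,\nu_q$. If the separation is large enough, stops assigned elsewhere deliver at most $\theta/2$ to any node of copy $i$. Thus $(1+\theta)\nu_i$ is feasible for that copy.

The numbers $(1+\theta)|\nu_i|-T_0$ are therefore nonnegative, and their sum is at most $3\theta qT_0$. At least half of them are at most $6\theta T_0$. Hence
$$K(W,\theta)\ge(q/2)K(W_0,6\theta)\ge c\Psi(\theta).$$

It remains to cover all $N$ and $\theta$. A network of $n=\min\{N,\lfloor T\rfloor\}$ widely separated nodes has optimal delay at most $n$. It needs $n$ stops, because a feasible schedule of delay at most $2n$ must stop within distance $\sqrt{2n}$ of each node. This settles the cases $\theta\ge\theta_0$ and $N\le C_4\Psi(\theta_0)$, since $\Psi(\theta_0)\le T/\theta_0$.

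Otherwise, let $\theta'$ be the least number in $[\theta,\theta_0]$ with $C_4\Psi(\theta')\le N$. Since $\Psi$ is continuous and decreasing, $\Psi(\theta')=\min\{\Psi(\theta),N/C_4\}$. The network constructed for $\theta'$ has at most $N$ nodes, and $K(W,\theta)\ge K(W,\theta')\ge c\Psi(\theta')$. ∎

### D. System Insights

The exponent $2/3$ comes from the conical peak of $f$ at distance zero. Stops at spacing $h\le1$ have duration about $\rho h^2$ each, and so create ripples of height about $\rho h^3$ in the delivered energy. The lower bound shows that no arrangement of stops avoids paying for these ripples.

Theorem 3 also quantifies the cost of finite speed. Suppose the reader moves at speed $V$ and charges only while stopped. Put $\theta=(\log L)^{1/2}V^{-3/4}$, and assume the hypotheses of Theorem 3 for this $\theta$. The path length in that theorem, divided by $V$, is then $\asymp\theta T(W)$. Every feasible schedule either needs that much travel time or has delay above $(1+\theta)T(W)$. Hence the least total of charging and travel time is
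$$T(W)\big(1+\Theta((\log L)^{1/2}V^{-3/4})\big).$$

We have not optimized the constants, and our $L_0$ and $T_1$ are very large. The field simulated in [1] has side $10/3$ in our units. Theorem 1 applies to it, but Theorems 2 and 3 do not.

## V. RELATED WORK

Earlier work falls into three groups.

*Charging design.* The delay problem and the tolerance $\theta$ are due to Fu et al. [1], [2]. Their simulations show most nodes receiving exactly the threshold energy, and Theorem 2 is a continuum counterpart of that observation. Later papers study tours for multi-node charging [6] and multi-location hovering for aerial chargers [7], including optimal trajectories for nodes on a line [8]. We know of no matching bounds on the tradeoff between stops and delay in the model of [1].

*Sparse approximation.* Phillips [4] and Phillips and Tai [5] approximate planar kernel averages within $\varepsilon$ by $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ points, for classes of kernels that include $f$. Taking $\varepsilon\asymp\theta/T$ gives the bound quoted in Section I. Theorem 1 removes its logarithm and improves its power of $\theta$ for fixed $T$.

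The ingredients of our merging design are classical. They are adaptive dyadic partitions [9], hierarchical polynomial expansions [10], and local moment matching [11]. Moment matching is also used for Laplace mixtures on the line [12]. The exponent $2/3$ is the one suggested by nonlinear approximation with kernel shifts [13]. Our main work is to prove that this rate is necessary for the one-sided problem, whose optimal solution is not known explicitly.

*Potential theory.* The quantity $1/T(W)$ is a continuous Chebyshev, or polarization, constant [14]. Convergence of discrete optimizers to continuous ones is studied in [15], [16]. Simanek [16] identifies the optimizer assuming a unique measure of full support and constant potential. Theorem 2 instead proves constant potential on most of the domain, without such an assumption. The logarithm in (5) parallels critical Riesz polarization [17], and the use of the Laplacian's sign in Lemma 2 is familiar from that area [18].

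Testing against bumps in unvisited cells goes back to Bakhvalov's quadrature lower bounds [19]. The Appendix uses a De Giorgi-type iteration, in the spirit of energy methods for dead cores [20], together with a standard commutator estimate.

## VI. CONCLUSION

We determined the worst-case order of the number of stops needed for near-minimal charging delay in the planar Friis model, once the bound $T$ on the optimal delay exceeds an absolute constant. Until it reaches the number of nodes, this number grows as $\theta^{-1}$ for tolerances above $1/\log T$ and as $\theta^{-2/3}$ below. Merging by cubic moments attains both rates. Sharp constants, and the corresponding law for small fields, remain open.

## APPENDIX

### A. Inverting the Charging Model

*Proof of Lemma 4:* We use $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$. Since $f(x)=\int_0^\infty te^{-t}e^{-t|x|}\,dt$ in $L^2$,
$$\hat f(\xi)=2\pi\int_0^\infty\frac{t^2e^{-t}}{(t^2+|\xi|^2)^{3/2}}\,dt>0 .$$
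This formula and its derivatives give the following estimates.

- For $|\xi|\ge1/2$, we have $\hat f\asymp|\xi|^{-3}$ and $|\partial^\gamma\hat f|\le C_\gamma|\xi|^{-3-|\gamma|}$.
- For $0<|\xi|\le1/2$, we have $\hat f=2\pi\log(1/|\xi|)+O(1)$, and $|\partial^\gamma\hat f|\le C_\gamma|\xi|^{-|\gamma|}$ for $\gamma\ne0$.

Put $\Phi=1/\hat f$ and $\Phi(0)=0$. Then $\Phi$ is continuous, and for $\gamma\ne0$,
$$|\partial^\gamma\Phi(\xi)|\le C_\gamma|\xi|^{-|\gamma|}\tau(|\xi|),\qquad \tau(\lambda)=\begin{cases}\log^{-2}(2/\lambda),&\lambda\le1,\\ \lambda^3,&\lambda>1.\end{cases}$$

Let $H$ be the inverse Fourier transform of $\Phi$. The transform of $x_kH$ is $i\partial_k\Phi$, which is locally integrable. Split it smoothly into dyadic pieces $|\xi|\asymp\lambda$. By integration by parts, each piece has inverse transform bounded by $C\lambda\tau(\lambda)(1+\lambda|x|)^{-6}$. Summing over $\lambda$ gives
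$$|H(x)|\le C|x|^{-5}\quad(0<|x|\le1),\qquad |H(x)|\le Cj(x)\quad(|x|\ge1/2).$$

Fix a smooth radial cutoff $\zeta$, supported in $|x|<1$ and equal to 1 on $|x|\le1/2$. Set $P=\zeta H$ and $J=(1-\zeta)H$. Then $\hat P=(2\pi)^{-2}\hat\zeta*\Phi$, and (a) follows.

For (b), the Fourier transform gives $\nu=H*U^\nu$. Split
$$U^\nu=u_\nu+1_Q+U^\nu1_{Q^c}.$$
The first part gives $P*u_\nu+J*u_\nu$. We estimate the other two at $x\in Q_\kappa$.

The functions $1_{x-Q}$ and $\zeta(\cdot/L)$ agree outside the annulus $\kappa L\le|y|\le2L$. On that annulus, $\int|H|=O_\kappa(\rho^2)$. Hence
$$H*1_Q(x)=(2\pi)^{-2}\int\Phi(\xi/L)\hat\zeta(\xi)\,d\xi+O_\kappa(\rho^2).$$
For $\xi\ne0$, we have $\Phi(\xi/L)/\rho\to1$. Treating $|\xi|\le\sqrt L$ and $|\xi|>\sqrt L$ separately shows that this ratio is at most $C\langle\xi\rangle^4$. By dominated convergence, $H*1_Q(x)=\rho+o(\rho)$.

For $y\notin Q$, we have $|x-y|\ge c_\kappa(L+|y|)$. Therefore, by (5),
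$$|H*(U^\nu1_{Q^c})(x)|\le C_\kappa\rho^2\int\frac{U^\nu(y)}{(L+|y|)^2}\,dy\le C_\kappa\rho^2|\nu|\frac{\log L}{L^2}=O_\kappa(\rho^2).\qquad\blacksquare$$

### B. Flatness on Average

*Proof of Lemma 5:* Write $T=T(Q)$. Put $I=\int_{|z|\le2L}f\asymp\log L$ and $F=I-U^{1_Q}$. For $x\in Q$,
$$0\le F(x)=\int_{B(x,2L)\setminus Q}f(x-y)\,dy\le2\pi\log\frac{3L}{1+d(x)} .$$
By symmetry,
$$\int_Q(U^\nu-U^\sigma)=I(|\nu|-T)+\int F\,d(\sigma-\nu). \tag{11}$$
The first term is at most $C\theta L^2$.

Fix a small $\kappa>0$. Let $g=\chi F$, where $\chi$ is 0 outside $Q_\kappa$, is 1 on $Q_{2\kappa}$, and is affine in $d(x)$ between them. The divergence theorem gives $|\nabla F|\le4L/(\kappa L)^2$ on $Q_\kappa$. Thus $0\le g\le C_\kappa$, and $g$ is $(C_\kappa/L)$-Lipschitz. For $x\in Q$,
$$U^g(x)-Ig(x)=\int_{|z|\le2L}f(z)\big(g(x+z)-g(x)\big)\,dz=O_\kappa(1).$$
Since $U^\sigma\le1$, it follows that
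$$I\int g\,d(\sigma-\nu)\le\int g\,(U^\sigma-U^\nu)+C_\kappa T\le C_\kappa\Big(\int_Q(1-U^\nu)_++T\Big). \tag{12}$$

It remains to treat the boundary strip. Every square $S$ of side $r\ge1$ satisfies $r^2\ge\int_SU^\sigma\ge c\,\sigma(S)\log(2r)$. Covering the strip by such squares gives, for $1\le r\le L$,
$$\sigma\{d\le r\}\le CLr/\log(2r)\le C\rho L^2(r/L)^{1/2}.$$
Since $0\le F-g\le F1_{\{d\le2\kappa L\}}$ on $Q$, summation over dyadic strips yields
$$\int(F-g)\,d(\sigma-\nu)\le C\rho L^2\sum_{1\le r=2^i\le4\kappa L}(r/L)^{1/2}\log(6L/r)\le C\kappa^{1/3}\rho L^2 .$$
Combine this with (11) and (12). Let $L\to\infty$, and then let $\kappa\to0$. ∎

### C. From Near Flatness to Exact Flatness

The main step is the following local statement. Adding the two identities in (4) cancels their third-order terms, and what remains is small enough to iterate. Here $B_r$ is the open disk of radius $r$ about the origin.

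**Lemma 7:** For every $\Lambda\ge1$, there is $\varepsilon_0>0$ with the following property. Let $\mu,\sigma$ be any schedules, let $t\in\mathbb R$, and put $u=U^\mu-t$ and $v=t-U^\sigma$. Suppose that

1. $u,v\ge0$ on $B_4$, and the measures $u\sigma$ and $v\mu$ vanish there;
2. $\mu=a+P*u$ and $\sigma=b-P*v$ on $B_3$, for functions $1/2\le a,b\le2$;
3. $\int(1+|y|)^{-3}d(\mu+\sigma)\le\Lambda$ and $\int_{B_4}(u+v)\le\varepsilon_0$.

Then $u=v=0$ on $B_2$.

*Proof:* Let $D_n=B_{2+2^{1-n}}$ and $E_n=\int_{D_n}(u+v)$. Choose $\chi_n\in C_c^\infty(D_n)$ with values in $[0,1]$, equal to 1 on $D_{n+1}$, and with $|\partial^\gamma\chi_n|\le C_\gamma2^{n|\gamma|}$.

Put $R=2^{135}$ and $\varepsilon_0=\varepsilon R^{-6}$, where $\varepsilon$ will be small in terms of $\Lambda$. We prove that $E_i\le\varepsilon R^{-i}$ for all $i\ge0$. This implies the lemma, since $u,v$ are continuous and nonnegative.

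The bound holds for $i\le6$. Assume it for $i\le n+6$, where $n\ge0$, and put $E=\varepsilon R^{-n}$.

**Step 1: Localization.** For $0\le k\le n+4$, we have on $D_{k+2}$
$$\mu=a_k+P*(\chi_ku),\qquad\sigma=b_k-P*(\chi_kv), \tag{13}$$
where $a_k=a+P*((1-\chi_k)u)$ and $b_k=b-P*((1-\chi_k)v)$.

Only the rings $D_i\setminus D_{i+1}$ with $0\le i\le k$ contribute to these corrections. Ring $i$ is at distance at least $2^{-i-1}$ from $D_{k+2}$. By Lemma 4(a),
$$|a_k-a|+|b_k-b|\le C\sum_{i\le k}2^{5i}E_i\le C\varepsilon .$$
For small $\varepsilon$, therefore, $1/4\le a_k,b_k\le3$.

**Step 2: Mass of small cells.** Choose powers of two $h\asymp E^{1/5}$ and $h'\asymp E^{1/3}$. For small $\varepsilon$, both are at most $2^{-n}/100$.

If an $h$-cell $S$ meets $D_{n+3}$, take a smooth bump $\psi\ge1_S$ supported in the concentric square of side $2h$. This square lies in $D_{n+2}$. Test (13), with $k=n$, against $\psi$. By (7),
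$$\mu(S)+\sigma(S)\le Ch^2+Ch^{-3}E\le Ch^2. \tag{14}$$

**Step 3: Gradient bounds.** Let $\ell\in\{h,h'\}$, and let $S$ be an $\ell$-cell meeting $D_{n+4}$. Then $S\subset D_n$. By (2) and equivalence of norms on cubics,
$$\big\|u+|\nabla u|\big\|_{L^\infty(S)}\le C\ell^{-3}\int_Su+CM_S,\qquad M_S=\int\omega_S\,d\mu. \tag{15}$$

First take $\ell=h$. By (14), the mass in $D_{n+3}$ contributes at most $Ch^2$ to $M_S$. A point $y\notin D_{n+3}$ has $\operatorname{dist}(y,S)\ge c2^{-n}(1+|y|)$, so the remaining mass contributes at most $C\Lambda8^nh^3$. Thus
$$\big\|u+|\nabla u|\big\|_{L^\infty(D_{n+4})}\le C_\Lambda8^nE^{2/5}.$$

Next take $\ell=h'$. Over the cells meeting $D_{n+4}$, we have $\sum_S\omega_S(y)\le C(1+|y|)^{-3}$, so $\sum_SM_S\le C\Lambda$. Multiplying (15) by $\ell^2$ and summing gives
$$\int_{D_{n+4}}(u+|\nabla u|)\le CE/\ell+C\Lambda\ell^2\le C_\Lambda E^{2/3}.$$

The same bounds hold for $v$. Put $\tilde u=\chi_{n+4}u$ and $\tilde v=\chi_{n+4}v$. Multiplying the $L^\infty$ and $L^1$ bounds, with a factor $C4^n$ for the cutoff, gives
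$$\|\tilde u\|_{H^1}^2+\|\tilde v\|_{H^1}^2\le C_\Lambda2^{5n}E^{16/15}. \tag{16}$$

**Step 4: Cancellation.** Take $k=n+4$ and $\varphi=\chi_{n+6}$. In (13), test the first equation against $\varphi\tilde v$ and the second against $\varphi\tilde u$.

These tests are legitimate. Since $\int\langle\xi\rangle^3|\hat f|^2<\infty$, both $\tilde u$ and $\tilde v$ belong to $H^{3/2}$. Convolution with $P$ maps $H^{3/2}$ to $H^{-3/2}$. Mollifications of the test functions converge both uniformly and in $H^{3/2}$.

The left sides vanish by hypothesis 1. Adding the two equations and using that $P$ is even, we get
$$\tfrac14E_{n+7}\le\int\varphi\,(b_ku+a_kv)=\big\langle P*(\varphi\tilde u)-\varphi\,(P*\tilde u),\ \tilde v\big\rangle. \tag{17}$$
In Fourier variables, the right side is a constant multiple of
$$\iint\big(\hat P(\xi)-\hat P(\eta)\big)\,\hat\varphi(\xi-\eta)\,\widehat{\tilde u}(\eta)\,\overline{\widehat{\tilde v}(\xi)}\,d\eta\,d\xi .$$
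The gradient bound in Lemma 4(a) gives
$$|\hat P(\xi)-\hat P(\eta)|\le C|\xi-\eta|(1+|\xi|+|\eta|)^2\le C\langle\xi-\eta\rangle^2\langle\xi\rangle\langle\eta\rangle .$$
Also, $\int\langle\xi\rangle^2|\hat\varphi|\le C\|\varphi\|_{H^4}\le C2^{4n}$. By Young's inequality, the right side of (17) is at most $C2^{4n}\|\tilde u\|_{H^1}\|\tilde v\|_{H^1}$.

Using (16) and $R^{1/15}=2^9$, we conclude that
$$E_{n+7}\le C_\Lambda2^{9n}E^{16/15}=C_\Lambda\varepsilon^{1/15}\cdot\varepsilon R^{-n}\le\varepsilon R^{-n-7},$$
provided $\varepsilon$ is small. No smallness condition depended on $n$, so the induction is complete. ∎

### D. Proof of the Structure Theorem

*Proof of Theorem 2:* Put $u=(U^\mu-1)1_Q$ and $v=(1-U^\sigma)1_Q$. Both are nonnegative. Lemma 5, with $\nu=\mu$ and $\theta=0$, gives
$$\int(u+v)=o(\rho L^2).$$

Call a unit cell of $Q$, with center $x$, *good* if
$$B(x,4)\subset Q_\kappa,\qquad\int(1+|x-y|)^{-3}d(\mu+\sigma)(y)\le\Lambda\rho,\qquad (j*(u+v))(x)\le\eta\rho .$$
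Both kernels here have uniformly bounded sums over cell centers. By (5) and Markov's inequality, the number of cells that are not good is at most
$$C\kappa L^2+CL+CL^2/\Lambda+o(L^2)/\eta .$$
Choose $\kappa$ small and $\Lambda$ large in terms of $\varepsilon$. For any fixed $\eta>0$ and large $L$, the good cells then have total area at least $(1-\varepsilon)L^2$. Let $G$ be their union.

Fix a good cell with center $x$. For $|z-x|\le4$, we have $j(z-y)\asymp j(x-y)$ uniformly in $y$. Hence
$$\int_{B(x,4)}(u+v)\le C\eta\rho,\qquad |J*u|+|J*v|\le C\eta\rho\ \text{ on }B(x,4).$$
Lemma 4(b), applied to $\mu$ and $\sigma$, now gives on $B(x,3)$
$$\mu=\rho a+P*u,\qquad\sigma=\rho b-P*v,\qquad|a-1|+|b-1|\le C\eta+o(1).$$

Choose $\eta$ so that $C\eta\le\min\{\varepsilon/2,\varepsilon_0(\Lambda)\}$. By (4), Lemma 7 applies, with origin $x$, to $\mu/\rho$, $\sigma/\rho$ and $t=1/\rho$. Thus $u=v=0$ on $B(x,2)$.

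Since $P$ is supported in the unit disk, $\mu=\rho a$ and $\sigma=\rho b$ on $B(x,1)$. This disk contains the cell, and $|a-1|,|b-1|\le\varepsilon$ for large $L$. ∎
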